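# The Minimax Rate of KL-Robust Offline Reinforcement Learning with Linear Function Approximation and a Dual Variable Bounded Below

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma et al. (2022) studied offline reinforcement learning in linear MDPs whose $d$ factors may each be perturbed within a Kullback–Leibler ball of radius $\rho$. Suppose there are $N$ trajectories of length $H$, the feature covariances are at least $\kappa I$, and the optimal dual variables are at least $b$. Their suboptimality bound is then $\tilde O\big(Hb(e^{H/b}-1)\sqrt{d/(\kappa N)}\big)$. We determine the minimax suboptimality of this problem up to absolute constants. With $m=\min\{H-1,\lceil b\rceil\}$, it is

$$
m\,\min\{H,b\}\;\frac{e^{(H-1)/b-(H-3/2)\rho}}{H^{\,b\rho/(1-b\rho)}}\;\sqrt{\frac{\log\big(1+\min\{d,\,1/(\kappa m)\}\big)}{\kappa N}} .
$$

This holds for $d\ge6$, $\kappa\le c/d$, $N$ above an explicit threshold, and $\rho$ up to 99% of a radius beyond which the class is empty. The exponential rate in the horizon is therefore $1/b-\rho$ rather than $1/b$, and the factor $\sqrt d$ is unnecessary. In the nearly non-robust regime, the horizon dependence is $H^{3/2}$ if $\kappa\ge1/H$ and $H^2$ otherwise. Unregularized robust value iteration attains the rate, and for large $N$ it does so without knowing $b$.

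## 1. Introduction

A policy learned from logged data is often deployed in an environment that differs from the one that produced the log. Distributionally robust reinforcement learning (RL) guards against this by optimizing the worst case over a set of transition models (Iyengar, 2005; Nilim and El Ghaoui, 2005). For large state spaces, Ma et al. (2022) combined linear MDPs with the factor-wise ambiguity sets of Goyal and Grand-Clément (2023), using the Kullback–Leibler (KL) divergence.

Their main theorem concerns the algorithm DRVI-L on a well-explored dataset. We write $b$ for their $\underline\beta$ and $\kappa$ for their $\underline c$, and restore the dependence on $\kappa$ from their proof. The first of the two terms in their bound is then of order

$$
H\,b\,(e^{H/b}-1)\sqrt{\frac{d\,\big(H/b+\log(dHN)\big)}{\kappa N}} . \tag{1}
$$

They give no lower bound, and they leave open whether the factor $H^2$ obtained for large $b$ can be reduced. This paper answers the following question.

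*What is the smallest suboptimality that any algorithm can guarantee in this model?*

The contributions are as follows.

1. We show that the dual lower bound limits the range of the optimal value function, and we compute the extremal range. This lowers the exponential in (1) by a factor of at least $e^{(H-2)\rho}$.
2. We prove an upper bound with no logarithm of $N$ and at most a factor $\sqrt{\log(1+d)}$ for the dimension (Theorem 4.1). It rests on a total variance bound for all powers of the robust value function along the *behavior* policy.
3. We prove a lower bound that matches it up to an absolute constant, jointly in $d,H,\rho,b,\kappa$ and $N$ (Theorem 4.2). This also settles the question about $H^2$.
4. We show that, for large $N$, the rate is attainable without knowledge of $b$ (Theorem 5.1).

### 1.1 Related Work

**Robust linear MDPs.** The closest work is Ma et al. (2022), whose model and algorithm we use. Blanchet et al. (2023) treat KL balls under partial coverage and a dual lower bound. Their bound also has a polynomial factor in $d$ and the factor $e^{H/b}$. Tang et al. (2025) replace the ball by a KL penalty of weight $\lambda$ and obtain a coefficient of order $d\lambda e^{H/\lambda}$. For total variation (TV) balls, Liu and Xu (2024) prove $\tilde O(\sqrt dH^2/\sqrt{\kappa N})$, a variance-aware refinement and a lower bound; see also Wang et al. (2024). We know of no earlier matching lower bound for the KL class considered here. Liu and Xu report flaws in the decomposition lemmas of Ma et al., and our proofs do not use those lemmas.

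**Tabular KL robustness and entropic risk.** Shi and Chi (2024) and Wang et al. (2026) give upper and lower bounds in terms of the smallest positive transition probability. Our hard instances use rare transitions, an idea familiar from that line of work. For tabular entropic risk with parameter $1/b$, Essakine and Vernade (2026) reduce the exponential in the sample complexity from $e^{2H/b}$ to $e^{H/b}$. Our lower bound rules out such a halving in the present model.

**Techniques.** Shrinkage of the value range is known for TV balls (Shi et al., 2023; Liu and Xu, 2024). Total variance arguments appear in Azar et al. (2013), and higher powers of value functions are used by Zhang et al. (2021). Splitting the regression error into a term at $V^*$ and a higher-order remainder follows Yin et al. (2022) and Xiong et al. (2023). Duan et al. (2020) obtain a dimension-free leading term for non-robust policy evaluation.

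## 2. Preliminary

### 2.1 MDP Structure and Notation

The state space $\mathcal S$ and action space $\mathcal A$ are finite, the horizon is $H\ge2$, and $\mu$ is the initial law. Policies are Markov and may be randomized. A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$, and

$$
P_h(\cdot\mid s,a)=\sum_{i=1}^d\phi_i(s,a)\,\psi_{h,i},\qquad r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1].
$$

The factors $\psi_{h,i}$ are unknown probability measures on $\mathcal S$, and $\theta_h$ is unknown. We write $\nu f$ for the integral of $f$ against a possibly signed measure $\nu$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\asymp$ and $O(\cdot)$ hide only absolute constants.

### 2.2 Distributionally Robust Offline RL

Fix $\rho>0$. An adversary may replace each $\psi_{h,i}$ separately by any $\nu$ with $\mathrm{KL}(\nu\|\psi_{h,i})\le\rho$. By KL duality (Hu and Hong, 2013),

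$$
\sigma_{h,i}(V):=\min_{\mathrm{KL}(\nu\|\psi_{h,i})\le\rho}\nu V=\sup_{\beta>0}g_{\psi_{h,i}}(\beta,V),\qquad g_\psi(\beta,V):=-\beta\log\psi e^{-V/\beta}-\beta\rho .
$$

For a probability measure $\psi$, let $\nu_\beta\propto\psi e^{-V/\beta}$. Differentiation gives

$$
\partial_\beta g=\mathrm{KL}(\nu_\beta\|\psi)-\rho,\qquad \partial^2_\beta g=-\beta^{-3}\operatorname{Var}_{\nu_\beta}(V),\qquad g=\nu_\beta V+\beta\,\partial_\beta g. \tag{2}
$$

Both $g_\psi(\beta,\cdot)$ and $\sigma_{h,i}$ are monotone and commute with adding constants. Hence they are 1-Lipschitz in the supremum norm.

Since $\phi\ge0$, one minimizer per factor serves all pairs $(s,a)$. Backward induction therefore shows that the worst-case values satisfy

$$
V_h^\pi(s)=\sum_a\pi_h(a|s)\big[r_h(s,a)+\phi(s,a)^\top\sigma_h(V^\pi_{h+1})\big],\qquad V_h^*(s)=\max_a\big[r_h(s,a)+\phi(s,a)^\top w_h^*\big].
$$

Here $w_h^*=\sigma_h(V_{h+1}^*)\in\mathbb R^d$, and all values at step $H+1$ are zero. The loss is $\operatorname{SubOpt}(\pi)=\mu(V_1^*-V_1^\pi)$.

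### 2.3 The Model Class

**Assumption 2.1 (well-explored data).** The data are $N$ i.i.d. trajectories $(s_h^\tau,a_h^\tau,r_h^\tau)_{h\le H}$ of a behavior policy in the nominal MDP. For all $h$, $\Sigma_h:=\mathbb E[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$.

Taking traces shows that $\kappa\le1/d$.

**Assumption 2.2 (dual lower bound).** For all $h<H$ and all $i$, the function $g_{\psi_{h,i}}(\cdot,V^*_{h+1})$ has a maximizer in $[b,\infty)$, where $b>0$.

Ma et al. do not specify the value function at which the dual bound is imposed. We impose it only at $V^*$. Step $H$ is excluded because $V^*_{H+1}=0$.

Let $\mathcal M=\mathcal M(d,H,\rho,b,\kappa)$ be the class of all instances (MDP, features and behavior policy) that satisfy both assumptions.

## 3. Motivating Example

This section is informal. Appendix D gives the rigorous version.

Suppose two actions lead to a bad state with probabilities $p$ and $p+\epsilon$, and otherwise to a good state whose value is higher by $R$. Let $p$ be as small as Assumption 2.2 allows, which is roughly $e^{-R/b}$ on the exponential scale. The robust values of the two actions then differ by about $b(e^{R/b}-1)\epsilon$.

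If the two factors were sampled directly, $p$ could be estimated to accuracy $\sqrt{p/N}$, which would cancel half of the exponent. With soft features, however, the data may show them only mixed with a third factor that often leads to the bad state. The accuracy is then about $1/\sqrt N$, and the full exponent remains.

This masking is limited in trajectory data, because a trajectory cannot lose a large part of its value many times in quick succession. About $m$ steps contribute comparably to the error, and each direction must be sampled with probability at least $\kappa$ at each of them. Full masking is therefore possible only when $\kappa m\lesssim1$.

## 4. Linear Function Approximation

### 4.1 Ambiguity Set Structure and the Value Range

Define

$$
G(q,t)=qt+\log(1-q+qe^{-t}),\qquad \bar G(t)=\max_{q\in[0,1]}G(q,t),\qquad \bar\rho=\bar G(1/b).
$$

For $\rho\le\bar\rho$, set $R_H=M_H=1$. For $h=H-1,\dots,1$, set

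$$
L_h=R_{h+1}/b,\qquad [q_h,\,1-z_h]=\{q\in[0,1]:G(q,L_h)\ge\rho\},\qquad M_h=1+M_{h+1}-q_hR_{h+1},
$$

$$
R_h=R_{h+1}+\max\Big\{1-(q_h+z_h)R_{h+1},\ \frac{b}{100(1+b)}\Big\}. \tag{3}
$$

Finally, let

$$
A_h=b(e^{L_h}-1),\qquad m=\min\{H-1,\lceil b\rceil\},\qquad \bar L=\frac{H-1}{b}-(H-2)\rho .
$$

**Lemma 4.1.** If $\rho>\bar\rho$, then $\mathcal M$ is empty. Otherwise, every instance in $\mathcal M$ satisfies $M_h-R_h\le V_h^*\le M_h$ for all $h$, and

$$
L_1\le\bar L,\qquad \sum_{h<H}e^{L_h}\le Cme^{L_1},\qquad \sum_{h<H}A_h\le CmA_1 .
$$

**Lemma 4.2.** Let $\rho\le0.99\bar\rho$.

- (a) $q_h+z_h\le\rho/\bar G(L_h)\le0.99/R_{h+1}$. Hence the first term attains the maximum in (3), and $(H-h)/100\le R_{h+1}\le H-h$.
- (b) $\sum_{h<H}z_hL_h\le C$.
- (c) $L_1=\bar L-\frac{b\rho}{1-b\rho}\log H+O(1)$, and $A_1\asymp\min\{H,b\}\,e^{L_1}$.

### 4.2 Distributionally Robust Value Iteration

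Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and $\Lambda_h=\sum_\tau\phi_h^\tau\phi_h^{\tau\top}$. Least squares estimates each factor by the signed measure

$$
\hat\psi_{h,i}=\sum_{\tau=1}^N\alpha_{h,i}^\tau\,\delta_{s_{h+1}^\tau},\qquad \alpha^\tau_{h,i}=e_i^\top\Lambda_h^{-1}\phi_h^\tau .
$$

**Algorithm 1** (DRVI-L of Ma et al. with ridge parameter zero and floor $b$). For $h=H,\dots,1$:

1. Set $\hat\theta_h=\Lambda_h^{-1}\sum_\tau\phi_h^\tau r_h^\tau$.
2. Set $\hat w_H=0$. For $h<H$, set $\hat w_{h,i}=\sup_{\beta\ge b}g_{\hat\psi_{h,i}}(\beta,\hat V_{h+1})$.
3. Set $\hat V_h(s)=\max_a\phi(s,a)^\top(\hat\theta_h+\hat w_h)$. Let $\hat\pi_h$ be greedy, with a fixed rule for ties.

If any quantity is undefined or infinite, return an arbitrary policy.

The rate is

$$
\mathfrak R=\frac{m\,A_1\,e^{-\rho/2}\,\Phi(1/m)}{\sqrt{\kappa N}},\qquad\text{where}\quad \Phi(v)=\sqrt{\log\big(1+\min\{d,v/\kappa\}\big)} .
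$$

**Theorem 4.1 (upper bound).** There are absolute constants $C_0,C$ with the following property. Let $\delta\in(0,1)$ and $\iota=\log(2dHN/\delta)$, and suppose

$$
\kappa N\ge C_0\,d\,\iota\,m^2e^{2L_1}. \tag{4}
$$

Then on every instance in $\mathcal M$, with probability at least $1-\delta$,

$$
\operatorname{SubOpt}(\hat\pi)\le C\,\mathfrak R\sqrt{\log(2/\delta)} .
$$

If (4) holds with $\delta=1/(HN)$, then also $\mathbb E\operatorname{SubOpt}(\hat\pi)\le C\mathfrak R$.

The theorem covers every radius for which $\mathcal M$ is nonempty, and $A_1\le b(e^{\bar L}-1)$ always holds.

For fixed $\delta$, condition (4) excludes only sample sizes at which (1) is of trivial order. Indeed,

$$
me^{L_1}\le e\sum_{j=H-m}^{H-1}e^{j/b}\le e\,b(e^{H/b}-1),
$$

so (1) is at least $cH$ whenever (4) fails with, say, $\delta=0.01$.

### 4.3 A Matching Lower Bound

**Theorem 4.2 (lower bound).** There are absolute constants $c,C$ with the following property. Let $d\ge6$, $\kappa\le c/d$, $0<\rho\le0.99\bar\rho$, and

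$$
\kappa N\ge C\,(L_1e^{L_1}/\rho)^2\log d. \tag{5}
$$

Then every algorithm has $\mathbb E\operatorname{SubOpt}\ge c\,\mathfrak R$ on some three-state instance in $\mathcal M$. This holds even if the rewards and the behavior policy are known.

Combining the two theorems with Lemma 4.2(c) gives the minimax rate.

**Corollary 4.1.** Under the hypotheses of Theorem 4.2, and (4) with $\delta=1/(HN)$,

$$
\inf_{\hat\pi}\sup_{\mathcal M}\mathbb E\operatorname{SubOpt}(\hat\pi)\asymp\mathfrak R\asymp m\min\{H,b\}\,\frac{e^{(H-1)/b-(H-3/2)\rho}}{H^{\,b\rho/(1-b\rho)}}\cdot\frac{\Phi(1/m)}{\sqrt{\kappa N}} . \tag{6}
$$

For fixed $b,\rho,d,\kappa$, the coefficient of $N^{-1/2}$ in (6) grows as $e^{(1/b-\rho)H}H^{-b\rho/(1-b\rho)}$. The coefficient in (1) grows at least as $H^{3/2}e^{H/b}$, so the improvement is exponential in $H$.

In the nearly non-robust regime $b\ge H$, we have $m\asymp A_1\asymp H$, and (6) becomes

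$$
\frac{H^{3/2}}{\kappa\sqrt N}\quad\text{if }\kappa\ge\frac1H,\qquad\qquad H^2\sqrt{\frac{\log(1+\min\{d,1/(\kappa H)\})}{\kappa N}}\quad\text{if }\kappa<\frac1H .
$$

If $\kappa$ is treated as a constant, as in Ma et al., the dependence is thus $H^{3/2}$, and no variance weighting is needed to reach it. If $\kappa<1/H$, no algorithm improves on $H^2/\sqrt{\kappa N}$.

## 5. Extension: Unknown Dual Lower Bound

Ma et al. assume that $b$ is known. For large samples this is unnecessary.

**Theorem 5.1.** Run Algorithm 1 with the floor $b_N=(\log N)^{-1/2}$ in place of $b$. For every $(d,H,\rho,b,\kappa)$ with $\rho\le0.99\bar\rho$, there is $N_0$, depending only on these parameters, such that

$$
\sup_{\mathcal M}\mathbb E\operatorname{SubOpt}(\hat\pi)\le C\mathfrak R\qquad\text{for all }N\ge N_0 .
$$

The constant $C$ is absolute.

**Scope.** We do not determine the minimax risk below the thresholds (4) and (5), or for $0.99\bar\rho<\rho\le\bar\rho$. We do not treat partial coverage or misspecification. The constants are not optimized.

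## Appendix A. Proofs for Section 4.1

The function $G(q,\cdot)$ is the log-moment generating function of $q-\mathrm{Ber}(q)$. It is therefore convex, zero at $t=0$, and nondecreasing for $t\ge0$ (strictly increasing if $0<q<1$). For $t>0$, $G(\cdot,t)$ is strictly concave and vanishes at $0$ and $1$. Moreover,

$$
G(q,t)\le qt,\qquad \log\cosh(t/2)=G(\tfrac12,t)\le\bar G(t)\le\min\Big\{\frac{t^2}{8},\frac{t^2}{1+t}\Big\}.
$$

The bound $t^2/8$ is Hoeffding's lemma. The other follows from

$$
t-G(q,t)\ge(1-q)t+q(1-e^{-t})\ge1-e^{-t}\ge t/(1+t).
$$

For $\rho\le\bar\rho$, the recursion (3) is well defined because $L_h\ge1/b$. The function $G(\cdot,L_h)$ equals $\rho$ at $q_h$ and at $1-z_h$, and

$$
b^2\rho\le\tfrac18,\qquad b\rho\le\tfrac1{1+b},\qquad \rho\le q_hL_h\le L_h. \tag{7}
$$

**Proof of Lemma 4.1.** Clearly $0\le V_H^*\le1$. Suppose that

$$
X_{h+1}:=(M_{h+1}-V^*_{h+1})/R_{h+1}
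$$

takes values in $[0,1]$. Fix $i$, and abbreviate $\psi=\psi_{h,i}$ and $X=X_{h+1}$. Let $\beta\ge b$ be a dual maximizer. Put $t=R_{h+1}/\beta\le L_h$, $\nu\propto\psi e^{tX}$ and $x=\nu X$. By (2), $w^*_{h,i}=M_{h+1}-R_{h+1}x$ and

$$
\rho=tx-\log\psi e^{tX}=tx+\log\nu e^{-tX}\le G(x,t)\le G(x,L_h). \tag{8}
$$

The first inequality uses $e^{-tX}\le1-X+Xe^{-t}$.

At $h=H-1$, (8) gives $\rho\le\bar\rho$. In general it gives $x\in[q_h,1-z_h]$. Since $r_h\in[0,1]$,

$$
M_h-R_h\le M_{h+1}-(1-z_h)R_{h+1}\le V_h^*\le1+M_{h+1}-q_hR_{h+1}=M_h .
$$

This completes the induction.

By (7), both terms in the maximum in (3) are at most $1-b\rho$. Hence

$$
\frac1{100(1+b)}\le L_h-L_{h+1}\le\frac1b-\rho .
$$

The right inequality and $L_{H-1}=1/b$ give $L_1\le\bar L$. The left inequality gives $\sum_he^{L_h-L_1}\le\min\{H-1,\,1+100(1+b)\}\le Cm$. Finally, $A_h/A_1\le e^{L_h-L_1}$. ∎

**Proof of Lemma 4.2.** Put $\vartheta=0.99$ and $\gamma=b\rho$. Since $b\bar\rho\le1$, we have $\gamma\le\vartheta$.

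(a) Let $q^*$ maximize $G(\cdot,L_h)$. Concavity gives $\rho\ge\bar G(L_h)q_h/q^*$ and $\rho\ge\bar G(L_h)z_h/(1-q^*)$. Hence $q_h+z_h\le\rho/\bar G(L_h)$. The function $\bar G$ is convex with $\bar G(0)=0$, and $R_{h+1}\ge1$, so $\bar G(L_h)\ge R_{h+1}\bar\rho$. The first term in the maximum in (3) therefore lies in $[0.01,1]$.

(b) The equation $G(1-z_h,L_h)=\rho$ reads $z_h(e^{L_h}-1)=e^{\rho+z_hL_h}-1$. By (7) and (a), $\rho+z_hL_h\le(q_h+z_h)L_h\le\vartheta/b$. Thus

$$
z_hL_h\le\frac{L_h}{e^{L_h}-1}(e^{\vartheta/b}-1)\le Ce^{-\vartheta L_h}(e^{\vartheta/b}-1).
$$

Since $L_{H-j}\ge\frac1b+\frac{j-1}{100b}$, the sum over $h$ is at most $C(1-e^{-\vartheta/b})/(1-e^{-\vartheta/(100b)})\le100C$.

(c) Write $\ell_j=L_{H-j}\in[j/(100b),\,j/b]$ and $q=q_{H-j}\le\min\{\vartheta,100/j\}$. The equation $G(q,\ell_j)=\rho$ reads

$$
q\ell_j=\rho+y_j,\qquad y_j:=-\log\big(1-q(1-e^{-\ell_j})\big)=q(1-e^{-\ell_j})+O(j^{-2}).
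$$

In particular, $0\le y_j\le C\min\{1/j,1/b\}$. We compare $y_j$ with $\rho/\ell_j$.

- For $j\le b$, we have $\sum_{j\le b}y_j\le C$. Also $\sum_{j\le b}\rho/\ell_j\le C\gamma\log(1+b)\le C$ by (7).
- For $j>b$, use $q=(\rho+y_j)/\ell_j$ and $qe^{-\ell_j}\le q/\ell_j$. These give $y_j=\rho/\ell_j+O((1+b)/j^2)$, and the errors sum to $O(1)$.

Hence $\sum_j|y_j-\rho/\ell_j|\le C$. Summing the recursion $\ell_{j+1}=\ell_j+1/b-\rho-y_j-z_{H-j}\ell_j$ and using (b),

$$
\ell_j=\frac jb-(j-1)\rho-\sum_{i<j}\frac{\rho}{\ell_i}+O(1). \tag{9}
$$

As $\rho/\ell_i\le100/i$, this first gives $\ell_j=(1-\gamma)j/b+O(\rho+\log2j)$. Then, by (7),

$$
\Big|\frac\rho{\ell_j}-\frac{\gamma}{(1-\gamma)j}\Big|\le\frac{C\rho b^2(\rho+\log2j)}{j^2}\le\frac{C\log 2j}{j^2}.
$$

Substituting this into (9) at $j=H-1$ proves the formula for $L_1$. Finally, $A_1=b(1-e^{-L_1})e^{L_1}$ and $L_1\asymp H/b$, which give the formula for $A_1$. ∎

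## Appendix B. Proof of Theorem 4.1

Set

$$
n=\kappa N/2,\qquad \mathcal E_h=\{\Lambda_h\succeq nI\},\qquad b_0=\min\{1,b\},\qquad\varrho=\tfrac14\min\{b,H\}.
$$

We use the following matrix Chernoff bound (Tropp, 2012). A sum of $N$ i.i.d. positive semidefinite $d\times d$ matrices, each with norm at most 1 and mean $\succeq\kappa I$, has an eigenvalue below $\kappa N/2$ with probability at most $de^{-\kappa N/8}$. By (4), all $\mathcal E_h$ therefore hold with probability at least $1-\delta/4$.

On $\mathcal E_h$ we have $\hat\theta_h=\theta_h$ and

$$
\sum_\tau\alpha_{h,i}^\tau\phi_h^\tau=e_i,\qquad\sum_\tau(\alpha_{h,i}^\tau)^2\le\frac1n,\qquad\sum_i(\alpha_{h,i}^\tau)^2\le\frac1{n^2}. \tag{10}
$$

The first identity shows that $\hat\psi_{h,i}$ has total mass one. It also shows that, for every $f$,

$$
(\hat\psi_{h,i}-\psi_{h,i})f=\sum_\tau\alpha^\tau_{h,i}\big[f(s_{h+1}^\tau)-P_hf(s_h^\tau,a_h^\tau)\big]. \tag{11}
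$$

For deterministic $f$, the brackets are independent and centered given the pairs $(s_h^\tau,a_h^\tau)_{\tau\le N}$.

We record two bounds on $\mathfrak R$:

$$
\mathfrak R\ge\frac{c\,mA_1\sqrt{d\iota}}{n},\qquad\mathfrak R\sqrt{\log(2/\delta)}\le4\varrho\,me^{L_1}\sqrt{\frac{d\iota}n}. \tag{12}
$$

The first uses $\Phi(1/m)^2\ge1/(2m)$ and $n\ge d\iota me^{\rho}$, which follows from (4) and (7). The second uses $\Phi^2\le d$ and $A_1\le\min\{b,H\}e^{L_1}$.

**Step 1: the error at $V^*$.** For $h<H$, $w\in\mathbb R^d$ and $\lambda\in(0,1/b]$, define

$$
V_w(s)=\max_a\big[r_{h+1}(s,a)+\phi(s,a)^\top w\big],\qquad f^h_{\lambda,w}=\frac{e^{\lambda(M_{h+1}-V_w)}-1}{\lambda}.
$$

For $k\ge1$, let $c_{h,k}=bL_h^k/k!$, so that $\sum_kc_{h,k}=A_h$. Recall that $X_h=(M_h-V_h^*)/R_h\in[0,1]$. The coefficient of $X_{h+1}^k$ in the power series of $f^h_{\lambda,w^*_{h+1}}$ is $\lambda^{k-1}R_{h+1}^k/k!\le c_{h,k}$. So on $\mathcal E_h$, for all $i$ and $\lambda$,

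$$
\big|(\hat\psi_{h,i}-\psi_{h,i})f^h_{\lambda,w^*_{h+1}}\big|\le\xi_h:=\mathbf 1_{\mathcal E_h}\sum_{k\ge1}c_{h,k}\max_j\big|(\hat\psi_{h,j}-\psi_{h,j})X_{h+1}^k\big|.
$$

Let $\Xi=\sum_h\xi_h$. Let $v_{h,k}=\mathbb E\operatorname{Var}(X_{h+1}^k(s_{h+1})\mid s_h,a_h)$ under the data distribution. We apply Minkowski's inequality to $\Xi$, and Lemma C.3 to each $X_{h+1}^k$. The leading terms are summed in two cases.

- Suppose $b\ge1$. Then $e^{-\rho/2}\ge c$ by (7). The function $\Phi^2$ is concave, nondecreasing and zero at $0$, so $\Phi(v)\le(1+mv)\Phi(1/m)$. Lemmas 4.1 and C.1 then give $\sum_{h,k}c_{h,k}\Phi(v_{h,k})\le CmA_1\Phi(1/m)$.
- Suppose $b<1$. Then $m=1$, and $\Phi(1)^2=\log(1+d)$ because $\kappa\le1/d$. With the variance bounds $\bar v_{h,k}$ of Lemma C.2, Lemma 4.1 gives $\sum_{h,k}c_{h,k}\sqrt{\bar v_{h,k}\log(1+d)}\le CA_1e^{-\rho/2}\Phi(1)$.

In both cases, for $2\le p\le2+\log(4/\delta)$,

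$$
\|\Xi\|_{L^p}\le C\sqrt p\,\mathfrak R+\frac{CmA_1(p+\log d)}n\le C\sqrt p\,\mathfrak R. \tag{13}
$$

The last step uses $p+\log d\le C\sqrt{p\,d\iota}$ and (12). By Markov's inequality at $p=2+\log(4/\delta)$, we have $\Xi\le C\mathfrak R\sqrt{\log(2/\delta)}$ with probability at least $1-\delta/4$.

**Step 2: backward induction.** Work on the intersection of this event, all the $\mathcal E_h$, and the event of Lemma C.4. It has probability at least $1-\delta$. With $C_1$ from Lemma C.4, put

$$
B=\Xi+\sum_hC_1e^{L_h}\frac{b_0}N,\qquad\zeta_h=\xi_h+C_1e^{L_h}\Big(4B\sqrt{\frac{d\iota}n}+\frac{b_0}N\Big).
$$

Since $L_1\ge1/b$, we have $b_0e^{L_1}\le2A_1$. Lemma 4.1 and (12) then give $B\le\Xi+C\mathfrak R$. If $C_0$ is large enough, (4) and (12) imply

$$
4B\le\varrho,\qquad\sum_h\zeta_h\le2B\le b/8 .
$$

Let $\Delta_h=2\sum_{t=h}^{H-1}\zeta_t\le4B$. We claim that

$$
\|\hat w_h-w_h^*\|_\infty\le\Delta_h,\qquad\hat V_h\le V_h^{\hat\pi}+\Delta_h. \tag{14}
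$$

This holds at $h=H$. Suppose it holds at $h+1$. Then $\|\hat w_{h+1}-w^*_{h+1}\|_\infty\le4B\le\varrho$, so Step 1 and Lemma C.4 give

$$
\big|(\hat\psi_{h,i}-\psi_{h,i})f^h_{\lambda,\hat w_{h+1}}\big|\le\zeta_h\qquad\text{for all }i\text{ and }\lambda\in(0,1/b].
$$

Put $Y=e^{\lambda(M_{h+1}-\hat V_{h+1})}$. Since $\hat V_{h+1}\le M_{h+1}+b/4$, we have $Y\ge e^{-1/4}$. Both measures have mass one, so $|\hat\psi_{h,i}Y-\psi_{h,i}Y|\le\lambda\zeta_h\le1/8$. Both integrals are thus at least $1/2$, where the logarithm is 2-Lipschitz. Taking $\lambda=1/\beta$,

$$
\sup_{\beta\ge b}\big|g_{\hat\psi_{h,i}}(\beta,\hat V_{h+1})-g_{\psi_{h,i}}(\beta,\hat V_{h+1})\big|\le2\zeta_h. \tag{15}
$$

By the Lipschitz property of $g_{\psi_{h,i}}$,

$$
\sup_{\beta\ge b}\big|g_{\hat\psi_{h,i}}(\beta,\hat V_{h+1})-g_{\psi_{h,i}}(\beta,V^*_{h+1})\big|\le2\zeta_h+\Delta_{h+1}=\Delta_h. \tag{16}
$$

Assumption 2.2 gives $w^*_{h,i}=\sup_{\beta\ge b}g_{\psi_{h,i}}(\beta,V^*_{h+1})$, so (16) proves the first part of (14). By (15) and the induction hypothesis,

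$$
\hat w_{h,i}\le\sigma_{h,i}(\hat V_{h+1})+2\zeta_h\le\sigma_{h,i}(V^{\hat\pi}_{h+1})+\Delta_h ,
$$

which proves the second part.

**Step 3: conclusion.** By (14), $V_1^*\le\hat V_1+\Delta_1\le V_1^{\hat\pi}+2\Delta_1$. Hence $\operatorname{SubOpt}(\hat\pi)\le8B\le8\Xi+C\mathfrak R$, which gives the high-probability bound.

For $\delta=1/(HN)$, the complementary event contributes at most $H\delta=1/N$ to the expectation. This is at most $C\mathfrak R$, by (12) and $A_1\ge1$. Finally, $\mathbb E\Xi\le C\mathfrak R$ by (13). ∎

## Appendix C. Auxiliary Lemmas for Theorem 4.1

**Lemma C.1 (total variance along the behavior policy).** If $b\ge1$, then $\sum_{h<H}\sum_{k\ge1}c_{h,k}v_{h,k}\le CA_1$.

*Proof.* Let $\bar P_h$ be the kernel built from the worst-case factors for $V^*_{h+1}$. For every action $a$, we have $V_h^*(s)\ge\bar P_hV^*_{h+1}(s,a)$. Since $M_h\le M_{h+1}+1$ and $R_h\ge R_{h+1}$,

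$$
X_h(s)\le\bar P_hX_{h+1}(s,a)+1/R_{h+1}.
$$

On $[0,1]$, the map $x\mapsto x^k$ is increasing, convex and $k$-Lipschitz. By Pinsker's inequality and (7), $\bar P_h$ and $P_h$ are within $\sqrt{\rho/2}\le1/(4b)$ in total variation. Therefore

$$
X_h^k(s)\le\bar P_hX_{h+1}^k(s,a)+\frac k{R_{h+1}}\le P_hX_{h+1}^k(s,a)+\frac k{R_{h+1}}+\frac1{4b}.
$$

For $x,y\in[0,1]$ and $\eta\ge0$, the inequality $x\le y+\eta$ implies $x^2\le y^2+2\eta$. With $y_{h,k}=\mathbb EX_h^{2k}(s_h)\in[0,1]$, we obtain

$$
v_{h,k}=y_{h+1,k}-\mathbb E\big[(P_hX_{h+1}^k)^2(s_h,a_h)\big]\le y_{h+1,k}-y_{h,k}+\frac{2k}{R_{h+1}}+\frac1{2b}.
$$

The weights $c_{h,k}$ decrease in $h$, so summation by parts gives $\sum_hc_{h,k}(y_{h+1,k}-y_{h,k})\le c_{1,k}$. Also $\sum_kkc_{h,k}/R_{h+1}=e^{L_h}=1+A_h/b$. Hence

$$
\sum_{h,k}c_{h,k}v_{h,k}\le A_1+2(H-1)+\frac5{2b}\sum_hA_h .
$$

For $b\ge1$, (3) gives $A_1\ge R_2\ge(H-1)/200$, and $m\le2b$. Lemma 4.1 finishes the proof. ∎

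**Lemma C.2.** Let $\bar v_{h,k}=e^{-\rho\min\{1,2k/L_h\}}$. Every conditional variance of $X_{h+1}^k$ under $P_h$ is at most $\bar v_{h,k}$, and $\sum_kc_{h,k}\sqrt{\bar v_{h,k}}\le2A_he^{-\rho/2}$.

*Proof.* In the notation of (8), the first equality there gives

$$
\psi e^{L_h(X-1)}\le\psi e^{t(X-1)}=e^{t(x-1)-\rho}\le e^{-\rho}.
$$

Now $X^{2k}\le e^{2k(X-1)}$. Monotonicity (if $2k\ge L_h$) or Jensen's inequality (if $2k<L_h$) gives $\psi X^{2k}\le\bar v_{h,k}$. This holds for each factor, and so for each mixture of factors.

Next, $\sqrt{\bar v_{h,k}}\le e^{-\rho/2}+e^{-k\rho/L_h}$. Since $\rho\le L_h$, we have $L_he^{-\rho/L_h}\le L_h-\rho/2$. Hence

$$
\sum_kc_{h,k}e^{-k\rho/L_h}\le b(e^{L_h-\rho/2}-1)\le A_he^{-\rho/2}.\qquad∎
$$

**Lemma C.3 (maximal inequality).** Let $f:\mathcal S\to[0,1]$ be deterministic. Suppose $\operatorname{Var}(f(s_{h+1})\mid s_h,a_h)$ has mean $v$ and is always at most $\bar v\in(0,1]$. Let $Z=\mathbf 1_{\mathcal E_h}\max_i|(\hat\psi_{h,i}-\psi_{h,i})f|$. For $p\ge2$,

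$$
\|Z\|_{L^p}\le C\sqrt{\frac pn}\,\min\Big\{\Phi(v),\sqrt{\bar v\log(1+d)}\Big\}+\frac{C(p+\log d)}n .
$$

*Proof.* Condition on the step-$h$ pairs, within $\mathcal E_h$. Let $Z_i$ be the sum (11), and let $x_i=n\operatorname{Var}(Z_i)$. Let $\hat v$ be the average of the $N$ conditional variances of $f$. By (10),

$$
x_i\le\bar v\le1,\qquad\sum_ix_i\le T:=\min\{d,2\hat v/\kappa\}.
$$

If $T=0$, then $Z=0$, so assume $T>0$.

Each summand of $Z_i$ is at most $1/n$ in absolute value. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{tZ_i}\le e^{t^2x_i/n}$ for $|t|\le n$.

Let $(\bar x,D)$ be either $(\min\{1,T\},\max\{1,T\})$ or $(\bar v,d)$. In both cases $x_i\le\bar x$, $\sum_ix_i\le\bar xD$ and $1\le D\le d$. By convexity of the exponential, for $0<t\le n$,

$$
\mathbb E\cosh(tZ)\le1+\sum_i\big(e^{t^2x_i/n}-1\big)\le1+D\big(e^{t^2\bar x/n}-1\big)\le De^{t^2\bar x/n}.
$$

For $y>0$, put $y'=y+\log2D$ and $t=\min\{n,\sqrt{ny'/\bar x}\}$. Markov's inequality shows that $Z\le2\sqrt{\bar xy'/n}+2y'/n$ with probability at least $1-e^{-y}$. Integrating this tail bounds the conditional $L^p$ norm by

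$$
C\sqrt{p\,\bar x\log(2D)/n}+C(p+\log d)/n .
$$

The second choice of $(\bar x,D)$ gives the bound involving $\bar v$.

For the first choice,

$$
\bar x\log2D\le2\log(1+T)\le8\Phi(v)^2+4(\hat v-2v)_+/\kappa .
$$

Now remove the conditioning. The variable $N\hat v$ is a sum of $N$ i.i.d. variables in $[0,1]$ with mean $v$. Thus $\mathbb Ee^{N(\hat v-2v)}\le e^{(e-3)Nv}\le1$, and so $\|(\hat v-2v)_+\|_{L^p}\le Cp/N$. This term contributes at most $Cp/n$ to $\|Z\|_{L^p}$. ∎

**Lemma C.4 (remainder).** Assume (4). There is an absolute constant $C_1$ such that the following holds with probability at least $1-\delta/4$. For all $h<H$ for which $\mathcal E_h$ holds, all $i$, all $\lambda\in(0,1/b]$, and all $w$ with $\|w-w^*_{h+1}\|_\infty\le\varrho$,

$$
\big|(\hat\psi_{h,i}-\psi_{h,i})(f^h_{\lambda,w}-f^h_{\lambda,w_{h+1}^*})\big|\le C_1e^{L_h}\Big(\sqrt{\frac{d\iota}n}\,\|w-w^*_{h+1}\|_\infty+\frac{b_0}N\Big).
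$$

*Proof.* We have $f^h_{\lambda,w}=\int_0^{M_{h+1}-V_w}e^{\lambda x}dx$, and the upper limit lies in $[-\varrho,R_{h+1}+\varrho]$. In the supremum norm, this function is therefore $2e^{L_h}$-Lipschitz in $w$ and $2H^2e^{L_h}$-Lipschitz in $\lambda$.

Take deterministic grids of mesh $\varepsilon=b_0/N^2$ for $w$ and $\varepsilon/H^2$ for $\lambda$. Since $\varrho/b_0\le H$ and $b^{-2}\le e^{2L_1}\le N$, the product grid has log-cardinality at most $Cd\iota$.

For a fixed function $F$, Hoeffding's inequality with (10) and (11) gives $|(\hat\psi_{h,i}-\psi_{h,i})F|\le\|F\|_\infty\sqrt{2y/n}$, with conditional probability at least $1-2e^{-y}$. Apply this to $F=f^h_{\lambda,w}-f^h_{\lambda,w^*_{h+1}}$, which satisfies $\|F\|_\infty\le2e^{L_h}\|w-w^*_{h+1}\|_\infty$. A union bound with $y=Cd\iota$ proves the claim on the grid, for all $h$ and $i$.

By (10), $\|\hat\psi_{h,i}-\psi_{h,i}\|_1\le1+\sqrt{N/n}\le2N$. Passing from the grid to an arbitrary point therefore costs at most $CNe^{L_h}\varepsilon=Ce^{L_h}b_0/N$. ∎

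## Appendix D. Proof of Theorem 4.2

Throughout this appendix, $\rho\le0.99\bar\rho$.

### D.1 Two-Point Factors

Suppose $V$ takes two values that differ by $R_{h+1}$, and a factor gives probability $p\in(0,e^{-\rho})$ to the lower one. Its robust value is $\max V-R_{h+1}\mathsf Q(p)$, where $\mathsf Q(p)\in(p,1)$ solves $\mathrm{KL}(\mathrm{Ber}(\mathsf Q)\|\mathrm{Ber}(p))=\rho$. The map $\mathsf Q$ is an increasing bijection from $(0,e^{-\rho})$ onto $(0,1)$.

Put $q=\mathsf Q(p)$ and $t=\log\frac{q(1-p)}{p(1-q)}$. By (2), the dual maximizer is $R_{h+1}/t$. Direct calculation and implicit differentiation give

$$
G(q,t)=\rho,\qquad p=\frac{qe^{-t}}{1-q+qe^{-t}}=qe^{-(1-q)t-\rho},\qquad\mathsf Q'(p)=(1-q+qe^{-t})\,\frac{e^t-1}t. \tag{17}
$$

Let $p_h=\mathsf Q^{-1}(q_h)$ and $p_h^+=\mathsf Q^{-1}(1-z_h)$. Since $G(q,\cdot)$ is strictly increasing, $t\le L_h$ on $[p_h,p_h^+]$, with equality at both endpoints. So the dual maximizer is at least $b$ for every $p\in[p_h,p_h^+]$.

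**Lemma D.1.** We have

$$
\frac{\rho e^{-L_1}}{L_1}\le p_h\le\frac{C}{(H-h)^2},\qquad p_h^+\ge ce^{-\rho}.
$$

If $0<\epsilon\le p_h$ and $A_h\epsilon\le1/200$, then $p_h+\epsilon\le p_h^+$, $\mathsf Q(p_h+\epsilon)\le0.995/R_{h+1}$, and

$$
\mathrm{gap}_h:=R_{h+1}\big(\mathsf Q(p_h+\epsilon)-q_h\big)\in[cA_h\epsilon,\ A_h\epsilon].
$$

*Proof.* By (17) and (7), $p_h\ge q_he^{-L_h}\ge\rho e^{-L_h}/L_h\ge\rho e^{-L_1}/L_1$. By Lemma 4.2(a) and (7),

$$
p_h\le100q_he^{-L_h}\le\frac{100\rho e^{-L_h}}{\log\cosh(L_h/2)}\le\frac{C\rho}{L_h^2}\le\frac C{(H-h)^2}.
$$

Also $p_h^+=(1-z_h)e^{-z_hL_h-\rho}\ge ce^{-\rho}$, by Lemma 4.2(a) and (b).

On $[p_h,p_h^+]$ we have $\mathsf Q'\le(e^{L_h}-1)/L_h=A_h/R_{h+1}$. Over that interval, $\mathsf Q$ increases by $1-z_h-q_h\ge0.01$. Since $A_h\epsilon\le0.005$, it follows that $p_h+\epsilon\le p_h^+$. The same derivative bound gives both stated upper bounds.

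On $[p_h,p_h+\epsilon]$ we have $q\ge q_h$, $p\le2p_h$ and $1-p\ge1-q\ge0.005$. Hence $t\ge L_h-\log400$. As $(e^t-1)/t=\int_0^1e^{tx}dx$, (17) yields $\mathsf Q'\ge cA_h/R_{h+1}$ on this interval. ∎

### D.2 The Instances

By Lemma D.1, there is an absolute constant $c_1\in(0,1)$ with $\prod_{h<H}(1-\min\{2p_h,0.995\})\ge c_1$. Put $C_2=32/c_1$, and assume $\kappa\le1/(C_2d)$. Define

$$
m'=\lceil m/2\rceil\le H/2,\qquad K=\max\big\{4,\min\{d-2,\lfloor1/(\kappa m)\rfloor\}\big\},
$$

$$
u=\frac{\min\{1,1/(\kappa m)\}}{8C_2},\qquad\epsilon^2=\frac{c_2\,ue^{-\rho}\log K}{\kappa N},
$$

where $c_2\in(0,1)$ is an absolute constant chosen in Section D.3. Treating the cases $\kappa m\le1$ and $\kappa m>1$ separately gives

$$
mKC_2\kappa u\le\tfrac12,\qquad u\log K\ge c\,\Phi(1/m)^2. \tag{18}
$$

By (5), we may assume $\epsilon\le\rho e^{-L_1}/(200L_1)$. Then $\epsilon\le p_h$ for all $h$. Also, by (7),

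$$
mA_1\epsilon\le mb\rho/200\le1/200. \tag{19}
$$

So Lemma D.1 applies at every step.

**States, features and rewards.** There are two good states $s^+,\tilde s^+$ and one bad state $s^-$. The initial law is uniform on $\{s^+,s^-\}$. There are $d$ pure actions and $K$ probes.

- At a good state, pure action $i\le d$ has feature $e_i$, and probe $i\le K$ has feature $(1-u)e_i+ue_d$.
- At $s^-$, every action has feature $e_d$.
- The reward vector is $\theta_{h,i}=\mathbf 1\{i\le K\}$.

**Factors.** The instances are indexed by $\omega\in[K]^{m'}$. The factors at step $H$ are arbitrary and fixed. For $h<H$:

- Factor $d$ goes to $s^-$ with probability $p_h^+$, and otherwise to $\tilde s^+$.
- Factor $i<d$ goes to $s^-$ with probability $p_h+\epsilon\,\mathbf 1\{h\le m',\ i\le K,\ i\ne\omega_h\}$, and otherwise to $s^+$.

**Behavior policy.** At $\tilde s^+$ and $s^-$, it plays pure action $d$. At $s^+$ with $h\le m'$, it plays each probe with probability $C_2\kappa$ and spreads the remaining mass evenly over the pure actions $K+1,\dots,d-1$. At $s^+$ with $h>m'$, it is uniform on the pure actions $1,\dots,d-1$. Every action it uses at $s^+$ has probability at least $C_2\kappa$.

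**Verification of Assumption 2.2.** The two good states have the same optimal value. At step $H$, it exceeds the value of $s^-$ by $R_H=1$. Suppose the difference at step $h+1$ is $R_{h+1}$. All failure probabilities lie in $[p_h,p_h^+]$, so all dual maximizers at step $h$ are at least $b$. The best action at a good state has reward 1 and failure probability $p_h$. The difference at step $h$ is therefore $1+(1-z_h-q_h)R_{h+1}$, which equals $R_h$ by Lemma 4.2(a).

**Verification of Assumption 2.1.** The set $\{\tilde s^+,s^-\}$ is closed under the behavior policy. So the feature $e_d$ has probability at least $1/2$ at every step. By (18),

$$
\mathbb P(s_h=s^+)\ge\tfrac12(1-KC_2\kappa u)^{m'}c_1\ge c_1/4 .
$$

Each action used at $s^+$ therefore occurs there with probability at least $8\kappa$. Since $u\le1/2$, we have $((1-u)x_i+ux_d)^2\ge x_i^2/8-x_d^2/4$. As $\kappa d\le1/32$, at every step and for every $x\in\mathbb R^d$,

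$$
x^\top\Sigma_hx\ge\kappa\sum_{i<d}x_i^2+\big(\tfrac12-2K\kappa\big)x_d^2\ge\kappa\|x\|_2^2 .
$$

All the instances thus belong to $\mathcal M$.

### D.3 Reduction to Testing

**Step 1: the loss of a policy.** For a policy $\pi$, let

$$
y_h=\sum_a\pi_h(a|s^+)\phi(s^+,a),\qquad D_h=V_h^*(s^+)-V_h^\pi(s^+),\qquad\eta_h=1-\frac{0.995}{R_{h+1}} .
$$

Then $y_h$ is a probability vector, and

$$
D_h=\sum_iy_{h,i}\big[V_h^*(s^+)-\theta_{h,i}-\sigma_{h,i}(V^\pi_{h+1})\big].
$$

Let $h\le m'$. For $i>K$ the bracket is at least 1, because the reward is lost and the failure probability is at least $p_h$.

For $i\le K$, let $\nu$ be the worst-case factor for $V^*_{h+1}$. By Lemma D.1, $\nu(s^+)\ge\eta_h$. Since $V^*_{h+1}\ge V^\pi_{h+1}$,

$$
\sigma_{h,i}(V^*_{h+1})-\sigma_{h,i}(V^\pi_{h+1})\ge\nu(V^*_{h+1}-V^\pi_{h+1})\ge\eta_hD_{h+1}.
$$

So the bracket is at least $\mathrm{gap}_h\mathbf 1\{i\ne\omega_h\}+\eta_hD_{h+1}$.

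Define $F_{m'+1}=0$ and $F_h=\mathrm{gap}_h(1-y_{h,\omega_h})+\eta_hF_{h+1}$. By (19), $\mathrm{gap}_h+F_{h+1}\le1$. If $D_{h+1}\ge F_{h+1}$, every bracket is therefore at least $\mathrm{gap}_h\mathbf 1\{i\ne\omega_h\}+\eta_hF_{h+1}$. Backward induction gives $D_h\ge F_h$.

For $h\le m'\le H/2$, we have $R_{h+1}\ge\max\{1,H/200\}$, so $\prod_{h\le m'}\eta_h\ge c$. Also $L_h\ge L_1-(m-1)/b\ge L_1-1$, so $A_h=R_{h+1}\int_0^1e^{L_hx}dx\ge cA_1$. Therefore

$$
\operatorname{SubOpt}(\pi)\ge\tfrac12D_1\ge cA_1\epsilon\sum_{h\le m'}(1-y_{h,\omega_h}). \tag{20}
$$

**Step 2: the information in the data.** Draw $\omega$ uniformly. Fix $h\le m'$ and condition on the other coordinates of $\omega$. Let $\mathbb P_j$ be the law of the data when $\omega_h=j$. Let $\mathbb P_0$ be the law when all factors $i\le K$ at step $h$ have failure probability $p_h+\epsilon$.

Among the transitions that the behavior policy can take, $\mathbb P_j$ and $\mathbb P_0$ differ only in that of probe $j$ at step $h$. There they differ by at most $\epsilon$ at each of $s^-$ and $s^+$. Under $\mathbb P_0$, these two outcomes have probabilities at least $up_h^+$ and $1/400$, respectively. The chain rule and $\mathrm{KL}\le\chi^2$ give

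$$
\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le NC_2\kappa\,\epsilon^2\Big(\frac1{up_h^+}+400\Big)\le\frac{CN\kappa\epsilon^2e^\rho}u\le\frac{\log K}4
$$

for a small enough absolute $c_2$.

By Fano's inequality, any randomized guess of $\omega_h$ is correct with probability at most $(\frac14\log K+\log2)/\log K\le3/4$. Drawing an index from the vector $y_h$ of the learned policy is such a guess. Hence $\mathbb E[1-y_{h,\omega_h}]\ge1/4$.

By (20) and (18), the expected suboptimality averaged over $\omega$ is at least $c\,mA_1\epsilon\ge c\,\mathfrak R$. Some $\omega$ attains at least this average. ∎

## Appendix E. Proof of Theorem 5.1

The right side of (6) with $m$ replaced by $\min\{H,1+b\}\asymp m$ is continuous in $b$. By Lemma 4.2(c), it is comparable to $\mathfrak R$ whenever $\rho\le0.99\bar\rho$. Also, $\bar\rho$ increases as $b$ decreases. We can therefore fix $b'\in(0,b)$ with $\mathfrak R(b')\le C\mathfrak R(b)$. Every instance in $\mathcal M$ satisfies Assumption 2.2 with any floor smaller than $b$.

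**Step 1: a uniform margin.** Fix an instance, $h<H$ and $i$. Write $g(\beta)=g_{\psi_{h,i}}(\beta,V^*_{h+1})$, with maximizer $\beta^*\ge b$. By (2), $g'(\beta^*)=0$ and $g'(\beta)\to-\rho$ as $\beta\to\infty$. Hence

$$
\rho=\int_{\beta^*}^\infty\beta^{-3}\operatorname{Var}_{\nu_\beta}(V^*_{h+1})\,d\beta .
$$

So some $\beta_0\ge b$ has $\operatorname{Var}_{\nu_{\beta_0}}(V^*_{h+1})\ge2\rho b^2$.

For $\beta\in[b',b]$, we have $\nu_\beta\ge e^{-H/b'}\nu_{\beta_0}$ pointwise, and therefore $g''(\beta)\le-2\rho e^{-H/b'}/b$. Since $g$ is nondecreasing on $(0,b]$,

$$
g(\beta)\le g(b)-\Delta_0\quad\text{for all }\beta\le b',\qquad\Delta_0:=\rho e^{-H/b'}(b-b')^2/b. \tag{21}
$$

The margin $\Delta_0>0$ does not depend on the instance.

**Step 2: two runs coincide.** Take $\delta=1/(HN)$ and $N$ large, so that $b_N\le\min\{1,b'\}$. For the floor $b_N$, we have $m=1$ and $e^{L_1}\le e^{H\sqrt{\log N}}=N^{o(1)}$. So (4) holds for large $N$. By (16), with probability at least $1-\delta$, the run with floor $b_N$ satisfies

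$$
\sup_{\beta\ge b_N}\big|g_{\hat\psi_{h,i}}(\beta,\hat V_{h+1})-g(\beta)\big|\le N^{-1/2+o(1)}<\Delta_0/2\qquad\text{for all }h<H\text{ and all }i .
$$

The threshold on $N$ is uniform over $\mathcal M$.

On this event, (21) shows that every $\beta\in[b_N,b']$ has a smaller empirical objective than $\beta=b$. The suprema over $\beta\ge b_N$ and over $\beta\ge b'$ are therefore equal. By backward induction, the runs with floors $b_N$ and $b'$ return the same policy.

For large $N$, Theorem 4.1 with floor $b'$ now gives

$$
\mathbb E\operatorname{SubOpt}(\hat\pi)\le C\mathfrak R(b')+1/N\le C\mathfrak R(b).\qquad∎
$$
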